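# How Many Inequalities Are Needed to Force the Precedences in the Sequential Ordering Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascheuer, Escudero, Grötschel, and Stoer model the sequential ordering problem on $n$ nodes by adding $2^{n-2}-1$ precedence forcing constraints per precedence to a description of the Hamiltonian paths. We determine how far this number can be reduced when arbitrary linear inequalities in the arc variables are allowed and the constraints describing Hamiltonian paths are not counted. For one precedence, and also in the worst case, the answer is $\beta^{n+o(n)}$, where $\beta=(27/4)^{1/3}=1.8898\ldots$. In general it lies between $\beta^{f-o(f)}$ and $n^{f+1}$, where $f$ is the largest size of an antichain unrelated to both ends of a precedence. Both bounds are nearly attained. We also give instances on which the LP relaxation with linear ordering variables is exact, while a cutting plane algorithm in the arc variables needs $\beta^{n-o(n)}$ cuts if each cut relies on only $o(n)$ precedences.

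**Key words.** sequential ordering problem, precedence constraints, relaxation complexity, cutting plane algorithm, polyhedral combinatorics

**AMS subject classifications.** 90C10, 90C35, 90C57

## 1. Introduction and problem definition

Suppose that $n$ tasks are to be run on one machine, that each changeover has a cost, and that certain tasks must wait for others. Let $V$ be the set of tasks and $P=(V,R)$ an acyclic, transitively closed *precedence digraph*. A Hamiltonian path in the complete digraph on $V$ is *feasible* if it visits $i$ before $j$ for all $(i,j)\in R$. The *sequential ordering problem* (SOP) asks for a cheapest feasible path.

Two distinct nodes are *unrelated* if no arc of $R$ joins them. An *antichain* is a set of pairwise unrelated nodes. As in [1], we discard the arcs $(j,i)$ with $(i,j)\in R$, and the arcs $(i,k)$ with $(i,j),(j,k)\in R$ for some $j$. The remaining digraph $D=(V,A)$ contains all feasible paths and all arcs between unrelated nodes. We identify paths in $D$ with their incidence vectors in $\mathbb R^A$. An inequality is *valid* if every feasible path satisfies it.

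Usually $D$ still contains infeasible Hamiltonian paths. The cutting plane approach of Ascheuer, Escudero, Grötschel, and Stoer [1] removes them by $|R|(2^{n-2}-1)$ valid inequalities. To measure how much can be saved, we define

> $\rho(P)$ := the least number of valid linear inequalities in $\mathbb R^A$ such that every infeasible Hamiltonian path of $D$ violates at least one of them.

The coefficients may be any real numbers. Integrality, subtour elimination, and all other inequalities satisfied by every Hamiltonian path are free of charge. Thus $\rho(P)$ is the price of the precedences alone.

For $(i,j)\in R$, let $I(i,j)$ be the set of nodes unrelated to both $i$ and $j$. Let $f(P)$ be the largest size of an antichain contained in some $I(i,j)$, with $f(P)=0$ if $R=\emptyset$. Throughout,
$$\beta:=(27/4)^{1/3}=1.8898\ldots$$
Writing $f=f(P)$, we prove for $f\ge3$ that
$$\beta^{\,f-O(\sqrt f\log f)}\ \le\ \rho(P)\ \le\ \min\{\,3|R|\,\beta^{n-2},\ n^{f+1}\}. \tag{1.1}$$
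A single precedence has $f=n-2$. Hence the base 2 of [1] can be lowered to $\beta$, and no further.

Section 2 recalls the models of [1] and related work, and proves the upper bounds in (1.1). In § 3 we develop a counting argument that limits the number of paths one inequality can cut off. Section 4 derives the lower bound and shows that, for fixed $f$, the exponent $f+1$ cannot be lowered below $f-2$. In § 5 we show that the model of [1] with ordering variables can be exponentially better than the model without them. Open questions are listed in § 6.

## 2. 0–1 models

For $F\subseteq A$ we write $x(F)=\sum_{e\in F}x_e$. For node sets $W,W'$, let $(W:W')$ be the set of arcs of $A$ with tail in $W$ and head in $W'$. Put $A(W)=(W:W)$, $\delta^+(W)=(W:V\setminus W)$, and $\delta^-(W)=(V\setminus W:W)$. The Hamiltonian paths of $D$ are the integral solutions of
$$\begin{gathered}x\ge0,\qquad x(A)=n-1,\qquad x(\delta^-(v))\le1,\quad x(\delta^+(v))\le 1\quad(v\in V),\\ x(A(W))\le |W|-1\quad(\emptyset\ne W\subseteq V).\end{gathered}\tag{2.1}$$

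Two ways of adding the precedences are introduced in [1]. The *ordering model* has a real variable $y_{uv}\ge0$ for each ordered pair of distinct nodes. For all distinct $u,v,w$ it requires
$$\begin{gathered}y_{uv}+y_{vu}=1,\qquad y_{uv}+y_{vw}+y_{wu}\le2,\\ y_{uv}=1\ \text{ if }(u,v)\in R,\qquad x_{uv}\le y_{uv}\ \text{ if }(u,v)\in A.\end{gathered}\tag{2.2}$$
The *arc model* has no further variables. It uses the *precedence forcing constraints* (PFCs)
$$x(j:W)+x(A(W))+x(W:i)\le|W|\qquad\big((i,j)\in R,\ \emptyset\ne W\subseteq V\setminus\{i,j\}\big).\tag{2.3}$$
A Hamiltonian path violates (2.3) exactly when it has a subpath from $j$ to $i$ whose set of inner nodes is $W$. So if $|R|=1$, none of the $2^{n-2}-1$ PFCs can be omitted from this model.

Stronger inequalities were found by Balas, Fischetti, and Pulleyblank [4]. See [2] for a branch-and-cut algorithm and [8] for flow formulations.

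The least number of inequalities needed to define a set of 0–1 points was studied by Jeroslow [6]. Kaibel and Weltge [7] developed the subject under the name *relaxation complexity*; see also [3]. They proved that the traveling salesman problem needs $2^{\Theta(n)}$ inequalities in its natural variables. Their lower bound, $2^{n/2-2}$ for even $n$, uses a *hiding set*: a family of infeasible points no two of which violate the same valid inequality. Those points are unions of subtours, so their theorem gives no bound on $\rho(P)$. We know of no earlier lower bound on $\rho(P)$.

We now describe two smaller models. The inequalities are of known types [4]. What is new is that so few of them suffice.

For each $(i,j)\in R$ and each $W\subseteq V\setminus\{i,j\}$ with $|W|\le(n-2)/3$, take
$$x(\delta^-(W\cup\{j\}))\ge1,\tag{2.4a}$$
$$x(j:W)+x(A(W))+x(W:i)\le|W|\quad\text{if }W\neq\emptyset,\tag{2.4b}$$
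$$x(\delta^+(W\cup\{i\}))\ge1.\tag{2.4c}$$

**Theorem 2.5.** *The inequalities (2.4) are valid, and every infeasible Hamiltonian path of $D$ violates one of them. Consequently $\rho(P)\le3|R|\beta^{n-2}$.*

*Proof.* On its way from $i$ to $j$, a feasible path enters $W\cup\{j\}$ and leaves $W\cup\{i\}$. This proves (2.4a) and (2.4c), and (2.4b) is a PFC.

Let a Hamiltonian path of $D$ visit $j$ before $i$, where $(i,j)\in R$. Let $W_1,W_2,W_3$ be the sets of nodes before $j$, between $j$ and $i$, and after $i$. We have $W_2\ne\emptyset$, since $(j,i)\notin A$. The path violates (2.4a) for $W_1$, (2.4b) for $W_2$, and (2.4c) for $W_3$. One of these sets has at most $(n-2)/3$ nodes.

Finally, with $\nu=n-2$, the number of sets $W$ for one precedence is
$$\sum_{w\le\nu/3}\binom\nu w\le\sum_{w=0}^{\nu}\binom\nu w2^{\nu/3-w}=2^{\nu/3}(3/2)^\nu=\beta^\nu.\qquad\square$$

The second model adapts to $P$. Let $\sigma(W)$ be the set of nodes $v$ with $(w,v)\in R$ for some $w\in W$. For $W\ne\emptyset$, the *successor inequality* of [4] can be written for paths as
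$$x(W\cup\sigma(W):W)\le|W|-1.\tag{2.6}$$
It is valid because the first node of $W$ on a feasible path is not entered from $W\cup\sigma(W)$. The *height* of $P$ is the largest number of nodes in a chain, that is, in a set of pairwise related nodes.

**Theorem 2.7.** *Every infeasible Hamiltonian path of $D$ violates (2.6) for a set $W=\{i\}\cup W'$, where $(i,j)\in R$ for some $j$ and $W'$ is an antichain in $I(i,j)$. Consequently, if $f(P)=f$ and $P$ has height $h$, then*
$$\rho(P)\le\min\{\,n^{f+1},\ |R|\,2^{hf}\}.$$

*Proof.* Let $v_1\cdots v_n$ be the path. Choose $q$ such that $v_q$ has a predecessor in $T:=\{v_q,\dots,v_n\}$. Let $M$ be the set of nodes of $T$ that have no predecessor in $T$. Then $M$ is an antichain and $v_q\in T\setminus M\subseteq\sigma(M)$.

List $M$ in path order as $u_1,u_2,\dots$. Let $W=\{u_1,\dots,u_p\}$, where $p\ge1$ is least such that $T\setminus M\subseteq\sigma(W)$. Since $v_q\notin W$, the path enters each node of $W$ from a node of $T$. That node lies in $T\setminus M$ or is an earlier node of $M$. In both cases it belongs to $W\cup\sigma(W)$. So the left side of (2.6) equals $|W|$.

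By the choice of $p$, some $j\in T\setminus M$ is a successor of $i:=u_p$ but of none of $u_1,\dots,u_{p-1}$. By the definition of $M$, it is not a predecessor of any of them either. Hence $W'=\{u_1,\dots,u_{p-1}\}$ is an antichain in $I(i,j)$.

We have $1\le|W|\le f+1$, and there are at most $n^{f+1}$ such sets. Moreover, each $I(i,j)$ is a union of at most $h$ antichains, so it has at most $hf$ nodes. This gives the second bound. $\square$

## 3. Counting the paths cut off by one inequality

If a path violates a valid inequality $a^Tx\ge a_0$, then every change that makes the path feasible increases $a^Tx$. We show that few paths have this property.

To *exchange the heads* of arcs $e=(u,v)$ and $d=(u',v')$ means to replace them by $(u,v')$ and $(u',v)$. This changes $a^Tx$ by
$$g(e,d)=g(d,e):=a_{uv'}+a_{u'v}-a_{uv}-a_{u'v'}.\tag{3.1}$$
Pairs related in this way also underlie the bounds on reverse-free families of permutations in [5], although our argument is different. Two interlaced exchanges form the nonsequential move of Lin and Kernighan [9], now called the double bridge. Indices of the three sequences below are read modulo 3.

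**Lemma 3.2.** *Let $H=Z_1\,j\,Z_2\,i\,Z_3$ be a Hamiltonian path, where $Z_1,Z_2,Z_3$ are node sequences. Let $e,e'$ be arcs inside $Z_t$, with $e$ before $e'$. Let $d$ be an arc inside $Z_{t+1}$ and $d'$ an arc inside $Z_{t-1}$. Exchanging the heads of $e,d$ and of $e',d'$ gives a Hamiltonian path of the complete digraph in which $i$ comes before $j$. The part of $H$ before the first removed arc stays at the beginning, and the part after the last removed arc stays at the end.*

*Proof.* The four arcs cut $H$ into consecutive pieces $X_0,\dots,X_4$. The three cases are as follows.

| $t$ | Order of the four arcs | Piece containing $j$ | Piece containing $i$ |
|---|---|---|---|
| 1 | $e,e',d,d'$ | $X_2$ | $X_3$ |
| 2 | $d',e,e',d$ | $X_1$ | $X_3$ |
| 3 | $d,d',e,e'$ | $X_1$ | $X_2$ |

In each case the first arc is paired with the third, and the second with the fourth. The result is therefore $X_0X_3X_2X_1X_4$. $\square$

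For the rest of this section, fix a set $U$ of $3m\ge3$ nodes, real numbers $a_{uv}$ for distinct $u,v\in U$, and a set $G\subseteq\{2,\dots,m\}$. Put $a_{uu}=0$, so that (3.1) is defined for all $e,d\in U\times U$.

An *arrangement* $\omega=(S_1,S_2,S_3)$ consists of three sequences of $m$ nodes, called *strands*, that together list $U$. There are $(3m)!$ arrangements. The arc at *position* $p$ of a strand goes from its $(p-1)$st node to its $p$th node. It is a *$G$-arc* if $p\in G$. We call $\omega$ *stable* if
$$g(e,d)+g(e',d')>0\tag{3.3}$$
for every $t$, all $G$-arcs $e$ before $e'$ of $S_t$, every $G$-arc $d$ of $S_{t+1}$, and every $G$-arc $d'$ of $S_{t-1}$.

Let $s=\lceil\sqrt m\,\rceil$. Divide $\{1,\dots,m\}$ into at most $s$ intervals, called *rounds*, each of length at most $s$. Two strands are *apart* in a round if $g(e,d)>0$ for every $G$-arc $e$ of the first and every $G$-arc $d$ of the second with positions in that round. A round is *good* if some strand is apart from both of the others in it.

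**Lemma 3.4.** *In a stable arrangement, all but at most three rounds are good.*

*Proof.* Let $p_t$ be the position of the first $G$-arc $e$ of $S_t$ such that $g(e,d)\le0$ for some $G$-arc $d$ of $S_{t+1}$. Put $p_t=\infty$ if there is none. In every round lying before $p_t$, the strand $S_t$ is apart from $S_{t+1}$. In every round lying after $p_t$, it is apart from $S_{t-1}$, by (3.3).

So in a round containing none of $p_1,p_2,p_3$, each strand is apart from some other strand. A graph on three vertices without an isolated vertex has a vertex of degree two. Hence the round is good. $\square$

We build arrangements round by round, extending all three strands at once. The next lemma is the source of the constant $\beta$.

**Lemma 3.5.** *Consider a round with $b$ positions, $b'$ of which lie in $G$. Suppose that the earlier rounds have been filled, leaving a set $F$ of $N$ unused nodes. The number of ways to fill the round so that it is good is at most*
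$$27m^2\,(4/27)^{b'}N^{3b}.$$

*Proof.* This is clear if $b'=0$, so let $b'\ge1$. Consider a filling in which $S_t$ is apart from the other two strands. Let $Q$ be the set of the $2b'$ $G$-arcs of those two strands in the round. For $u\in U$ put
$$F_u:=\{v\in F\mid g((u,v),d)>0\text{ for all }d\in Q\}.$$
These sets depend on the filling only through $Q$. Let $\theta=\max_{u\in U}|F_u|$, and let $u^*$ be the first node attaining the maximum in a fixed order of $U$. Every $G$-arc $(u,v)$ of $S_t$ in the round has $v\in F_u$, so $1\le\theta\le N$. The triple $(t,u^*,\theta)$ thus takes at most $27m^2$ values. We count the fillings with a given triple.

First fill the two strands other than $S_t$, node by node. Suppose that the next position lies in $G$ and that the preceding node is $u'$. Define $\varphi(v)=a_{u^*v}-a_{u'v}$ for $v\in F$. This function is known at this step. By (3.1), the next node $v'$ must satisfy $\varphi(v)<\varphi(v')$ for all $v\in F_{u^*}$.

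The set $F_{u^*}$ is not yet known, but its size is $\theta$. Hence $v'$ is not among the first $\theta$ nodes when $F$ is sorted by increasing $\varphi$. This leaves at most $N-\theta$ choices. At a position outside $G$ there are at most $N$ choices.

Now $Q$, and with it every $F_u$, is known. In filling $S_t$ we have at most $\theta$ choices at each position in $G$, and at most $N$ at each other position. The number of fillings with the given triple is therefore at most
$$\big(\theta(N-\theta)^2\big)^{b'}N^{3(b-b')}.$$
The lemma follows from $\theta(N-\theta)^2\le4N^3/27$. $\square$

**Theorem 3.6.** *The fraction of arrangements that are stable is at most*
$$(27m)^{5\lceil\sqrt m\,\rceil}\,(4/27)^{|G|}.$$

*Proof.* Let round $l$ have length $b_l$, and let $N_l$ nodes be unused at its start. These numbers do not depend on the arrangement.

There are at most $(s+1)^3\le8^s$ ways to choose the exceptional rounds of Lemma 3.4. For these rounds we use the trivial bound $N_l^{3b_l}$, which is at most $(27/4)^s$ times the bound of Lemma 3.5. So the number of stable arrangements is at most
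$$8^s\,(27/4)^{3s}\,(27m^2)^s\,(4/27)^{|G|}\prod_lN_l^{3b_l}.$$

Assign to round $l$ the factors $w=N_l,N_l-1,\dots,N_l-3b_l+1$ of $(3m)!$. Each satisfies $N_l\le w+3s$. Since $s\le m$,
$$\prod_lN_l^{3b_l}\le\prod_{w=1}^{3m}(w+3s)=(3m)!\binom{3m+3s}{3s}\le(3m)!\,(6m)^{3s}.$$
Finally, $8\cdot(27/4)^3\cdot27m^2\cdot(6m)^3=(27m)^5$. $\square$

## 4. Lower bounds

We first apply Theorem 3.6 to an arbitrary precedence digraph.

**Theorem 4.1.** *If $m:=\lfloor f(P)/3\rfloor\ge1$, then*
$$\rho(P)\ge(27/4)^{m-1}\,(27m)^{-5\lceil\sqrt m\,\rceil}.$$

*Proof.* Choose $(i,j)\in R$ and an antichain $U\subseteq I(i,j)$ of size $3m$. By transitivity, a node unrelated to $i$ and $j$ is unrelated to every node between them in $P$. We may therefore assume that no node lies between $i$ and $j$.

Put $C=U\cup\{i,j\}$. The only precedence within $C$ is $(i,j)$, so no node outside $C$ has both a predecessor and a successor in $C$. Let $\alpha$ list the nodes outside $C$ that have a successor in $C$, and let $\gamma$ list the other nodes outside $C$, each in an order respecting $P$. Then $\alpha\,\tau\,\gamma$ is feasible for every ordering $\tau$ of $C$ with $i$ before $j$.

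For an arrangement $\omega=(S_1,S_2,S_3)$ of $U$, let
$$H(\omega):=\alpha\,S_1\,j\,S_2\,i\,S_3\,\gamma.$$
This path is infeasible. It lies in $D$, because each of its arcs joins unrelated nodes or belongs to the feasible path $\alpha S_1iS_2jS_3\gamma$.

Let $a^Tx\ge a_0$ be valid, and take $G=\{2,\dots,m\}$. By Lemma 3.2, each pair of exchanges occurring in (3.3) turns $H(\omega)$ into a feasible path. So if $H(\omega)$ violates the inequality, then $\omega$ is stable. By Theorem 3.6, one valid inequality cuts off a fraction of at most $(27m)^{5\lceil\sqrt m\rceil}(4/27)^{m-1}$ of the paths $H(\omega)$. All of them must be cut off. $\square$

This completes the proof of (1.1). A class of precedence digraphs is *hereditary* if it is closed under isomorphism and deletion of nodes.

**Corollary 4.2.**

(a) *If $|R|=1$, then $\beta^{n-O(\sqrt n\log n)}\le\rho(P)\le3\beta^{n-2}$. More generally, $\rho(P)=\beta^{n+o(n)}$ whenever $R\neq\emptyset$ and only $o(n)$ nodes are incident with $R$.*

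(b) *In a hereditary class, the maximum of $\rho(P)$ over the members with $n$ nodes is polynomially bounded if $f$ is bounded on the class. Otherwise it is $\beta^{n+o(n)}$.*

(c) *In any class of bounded height, $\rho(P)$ is polynomially bounded if and only if $f(P)=O(\log n)$.*

*Proof.* In (a), the isolated nodes form an antichain in every $I(i,j)$, so Theorems 2.5 and 4.1 apply. In (b), the bounded case is Theorem 2.7. If $f$ is unbounded, the class contains a digraph with exactly one arc for every $n\ge2$, and we use (a) and Theorem 2.5. Part (c) follows from Theorems 2.7 and 4.1. $\square$

Part (a) shows that the lower bound in (1.1) has the best possible base. We next show that the upper bound $n^{f+1}$ is also nearly attained. Here we use the hiding set method of [7].

Let $f\ge3$, $n\ge3f+2$, and $\ell=\lfloor(n-f-2)/(2f)\rfloor$. Let $P_{n,f}$ be the disjoint union of one precedence $(i,j)$ and $f$ chains $v_t(1),\dots,v_t(L_t)$, where $L_t\ge2\ell+1$ and $\sum_{t=1}^f L_t=n-2$. This digraph consists of $f+1$ mutually unrelated chains, so $f(P_{n,f})=f$.

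Let $p,q\in\{1,\dots,2\ell\}^f$ with $p_t\ne q_t$ for all $t$. We define an arc set $E(p,q)\subseteq A$. Start with the $f$ paths $v_t(1)\cdots v_t(L_t)$ and delete the arcs leaving $v_t(p_t)$ and $v_t(q_t)$. This cuts chain $t$ into three nonempty pieces, which we call $X_t,Y_t,Z_t$ in chain order. For $t=1,\dots,f-1$, add the arcs
$$\big(v_{t+1}(p_{t+1}),v_t(1)\big),\quad\big(v_t(q_t),v_{t+1}(p_{t+1}+1)\big),\quad\big(v_{t+1}(L_{t+1}),v_t(q_t+1)\big).\tag{4.3a}$$
Finally, add
$$(v_1(p_1),j),\quad(j,v_1(p_1+1)),\quad(v_f(q_f),i),\quad(i,v_f(q_f+1)).\tag{4.3b}$$

**Theorem 4.4.** *We have $\rho(P_{n,f})\ge\ell^{f-2}/f^3$. For fixed $f\ge3$ this is $\Omega(n^{f-2})$.*

*Proof.* Call an index $t$ *reversed* if $p_t>q_t$. If no index is reversed, then $E(p,q)$ is the infeasible Hamiltonian path
$$X_f\cdots X_1\ j\ Y_1\cdots Y_f\ i\ Z_f\cdots Z_1.$$
If $t$ is the only reversed index, then $E(p,q)$ is the Hamiltonian path
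$$X_f\cdots X_t\ \ Y_{t+1}\cdots Y_f\ \ i\ \ Z_f\cdots Z_{t+1}\ \ Y_t\ \ X_{t-1}\cdots X_1\ \ j\ \ Y_1\cdots Y_{t-1}\ \ Z_t\cdots Z_1,$$
where empty ranges are omitted. This path visits $i$ before $j$ and every chain in its proper order, so it is feasible.

Group the parameters as
$$p_1,\quad(q_1,p_2),\quad\dots,\quad(q_{f-1},p_f),\quad q_f.$$
Each deleted or added arc depends on a single group. Hence swapping groups between two parameter lists preserves the sum of the two incidence vectors, provided that both new lists still have $p_t\ne q_t$ for all $t$.

For $z\in\{1,\dots,\ell\}^f$, let $H(z)$ be the infeasible path with $p_t=2z_t-1$ and $q_t=2z_t$. Suppose that $z_r<z'_r$ and $z_{r'}<z'_{r'}$ for some $r<r'$. Swap the groups $(q_t,p_{t+1})$ with $r\le t<r'$ between $H(z)$ and $H(z')$. The resulting parameters at $r$ and $r'$ are as follows.

| | $(p_r,q_r)$ | $(p_{r'},q_{r'})$ |
|---|---|---|
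| From $H(z)$ | $(2z_r-1,\ 2z'_r)$ | $(2z'_{r'}-1,\ 2z_{r'})$ |
| From $H(z')$ | $(2z'_r-1,\ 2z_r)$ | $(2z_{r'}-1,\ 2z'_{r'})$ |

All other indices still have $q_t=p_t+1$. So only $r'$ is reversed in the first list, and only $r$ in the second. Thus $H(z)+H(z')$ is the sum of two feasible paths, and no valid inequality is violated by both $H(z)$ and $H(z')$.

Classify the vectors $z$ by the pair $(\sum_tz_t,\sum_ttz_t)$. There are at most $f^3\ell^2$ classes, so one class has at least $\ell^{f-2}/f^3$ members. Two distinct members of a class differ in at least three coordinates, and two of these differences have the same sign. Hence each member requires its own inequality. $\square$

## 5. Comparison of the two models

The number $\rho(P)$ concerns models that are correct for all costs. A cutting plane algorithm works with one cost vector and may hope to generate only a few inequalities. This happened in the experiments of [1], which favored the arc model. We show that in the worst case the comparison can go the other way.

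Call an inequality *$k$-local* if there is a set $R'\subseteq R$ with $|R'|\le k$ such that the inequality holds for all Hamiltonian paths of $D$ that respect $R'$. Inequalities satisfied by all Hamiltonian paths are 0-local. The inequalities (2.3) and (2.4) are 1-local. So are the cuts that [1, § 4] derives from traveling salesman inequalities by identifying the two ends of a precedence.

Let $1\le k\le n/100$ and $K=\lceil\sqrt{kn}\,\rceil$. Our instance has a node $r$, nodes $i_t,j_t$ for $t=0,\dots,K$, and $n-2K-3$ *spare* nodes. The subscripts of $i_t$ and $j_t$ are read modulo $K+1$. Set
$$R:=\{(r,v)\mid v\ne r\}\cup\{(i_t,j_t)\mid 0\le t\le K\},\tag{5.1a}$$
$$c_{uv}:=\begin{cases}1&\text{if }v=i_t\text{ and }u\ne j_{t-1}\text{ for some }t,\\0&\text{otherwise.}\end{cases}\tag{5.1b}$$

**Theorem 5.2.** *For the instance (5.1), the following hold.*

(a) *The SOP and the LP relaxation (2.1), (2.2) of the ordering model both have optimal value 1.*

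(b) *Every system of fewer than*
$$\beta^{\,n-8K-5}\,(9n)^{-5\lceil\sqrt n\,\rceil}$$
*$k$-local inequalities is satisfied by some Hamiltonian path of $D$ of cost 0.*

*Proof.* (a) The path $r\,i_0j_0\,i_1j_1\cdots i_Kj_K$, followed by the spare nodes, is feasible and has cost 1.

Let $(x,y)$ satisfy (2.1) and (2.2). No arc of $A$ enters $r$, so $x(\delta^-(v))=1$ for all $v\ne r$. Put $\bar y_{uv}=1-y_{uv}$. Then
$$c^Tx=\sum_{t=0}^K(1-x_{j_{t-1}i_t})\ge\sum_{t=0}^K\bar y_{j_{t-1}i_t}.$$
By (2.2), we have $\bar y_{uw}\le\bar y_{uv}+\bar y_{vw}$ for distinct $u,v,w$, and $\bar y_{i_tj_t}=0$ for all $t$. Applying this along $j_0,i_1,j_1,\dots,i_K,j_K,i_0$ shows that the last sum is at least $\bar y_{j_0i_0}=1$.

(b) Let $m=\lfloor(n-2K-3)/3\rfloor$. Since $K\le n/10+1$ and $n\ge100$, we have $m\ge K$. Let $U$ consist of $3m$ spare nodes, and let $\gamma$ list the other spare nodes. Divide $\{1,\dots,m\}$ into consecutive nonempty intervals $J_1,\dots,J_K$ of length at most $\lceil m/K\rceil$.

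For an arrangement $\omega$ of $U$, let $T_t$ be the part of $S_2$ with positions in $J_t$, and put
$$H(\omega):=r\ S_1\ j_0\ (i_1T_1j_1)(i_2T_2j_2)\cdots(i_KT_Kj_K)\ i_0\ S_3\ \gamma.$$
This is a Hamiltonian path of $D$ of cost 0.

Let $a^Tx\ge a_0$ be $k$-local, with associated set $R'$. Let $G$ be the set of positions $p$ such that $p-1$ and $p$ lie in the same interval $J_t$ and $(i_t,j_t)\notin R'$. Then
$$|G|\ge m-K-km/K\ge m-2K.$$

Apply to $H(\omega)$ a pair of exchanges occurring in (3.3). By Lemma 3.2, the result is a Hamiltonian path that starts at $r$ and visits $i_0$ before $j_0$. It lies in $D$, since the new arcs join spare nodes. If $t\ge1$ and $(i_t,j_t)\in R'$, the subpath $i_tT_tj_t$ contains no $G$-arc and remains intact. So the new path respects $R'$ and satisfies the inequality.

Consequently, $H(\omega)$ can violate the inequality only if $\omega$ is stable. We have $3(m-2K)\ge n-8K-5$ and $27m\le9n$. By Theorem 3.6, the inequality cuts off a fraction of at most $(9n)^{5\lceil\sqrt n\rceil}\beta^{-(n-8K-5)}$ of the paths $H(\omega)$. A system with fewer inequalities than stated therefore leaves one of them uncut. $\square$

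*Remark* 5.3. For $k=o(n)$, a cutting plane algorithm that adds $k$-local cuts to (2.1) needs $\beta^{n-o(n)}$ cuts before its lower bound rises above zero. Theorem 2.5 shows that $\beta^{n+o(n)}$ cuts that are 1-local suffice. The surviving point in (b) is integral. So the lower bound persists under branching, and under rounding cuts derived from the current system. Adding 1 to all costs gives an instance with the triangle inequality, in which the two values are $n-1$ and $n$.

*Remark* 5.4. Some restriction on the cuts is necessary, since $c^Tx\ge1$ is itself valid. In fact, the successor inequality (2.6) for $W=\{i_0,\dots,i_K\}$ closes the gap, and it is $(K+1)$-local. The theorem also does not cover preprocessing that uses the costs to discard feasible paths.

## 6. Conclusions

The precedence forcing constraints of [1] can be replaced by exponentially fewer inequalities, and the best possible base is $(27/4)^{1/3}$. For a general precedence digraph with $f(P)$ large, $f(P)$ determines $\log\rho(P)$ up to a factor $O(\log n)$, and both ends of this range occur. Cuts that each rely on $o(n)$ precedences can be an exponentially worse substitute for the ordering variables. These results are asymptotic and do not conflict with the experiments in [1], which involve fewer than 100 nodes.

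Two questions remain open. Our bounds for a single precedence differ by a factor $2^{O(\sqrt n\log n)}$, and we do not know whether $\rho(P)=\Theta\big(\binom n{\lfloor n/3\rfloor}\big)$ in that case. We also do not know whether the number of inequalities in Theorem 2.7 is always bounded by a polynomial in $n$ and $\rho(P)$. By Theorem 4.1, this is so when the height is bounded.
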